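# The Subgradient Method at Sharp Minima in Banach Spaces: the Exact Rate in $L^r$ and an Isomorphic Characterization of Hilbert Space

Claude

*Autonomous unpublished manuscript*

In a Hilbert space, the subgradient method with Polyak's stepsizes converges linearly to sharp minima. We prove that this fails for the Banach space method of Alber, Iusem and Solodov, and that no choice of nonnegative stepsizes repairs it when the subgradients are supplied by a worst-case oracle. In the infinite-dimensional spaces $l^r$, $L^r$ and $W^r_m$, with $1<r<\infty$ and $r\neq2$, the best distance to the solution set that can be guaranteed within $N$ iterations has exact order $N^{-1/|r-2|}$. The order does not improve if the duality mapping is replaced by the gradient of any other fixed Bregman kernel which, together with its conjugate, is differentiable and is bounded and uniformly convex on bounded sets. Some such kernel gives a uniform linear rate on sharp constrained problems if and only if the space is isomorphic to a Hilbert space. The duality mapping itself does so if and only if the moduli of convexity and smoothness are both quadratic.

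Keywords: Banach spaces, subgradient methods, mirror descent, sharp minima, lower bounds, type and cotype.

2020 Mathematics Subject Classification: 90C25, 90C48, 90C60, 46B07, 46C15.

## 1. Introduction

Let $B$ be a real, uniformly convex and uniformly smooth Banach space of dimension at least two, with moduli of convexity and smoothness $\delta_B$ and $\rho_B$. Our subject is the problem

$$\min_{x\in C} f(x), \tag{1.1}$$

where $f:B\to\mathbb R$ is convex and $C\subset B$ is closed and convex. The solution set $S$ is assumed nonempty. We write $f^*$ for the optimal value and $d(x)$ for the distance from $x$ to $S$.

Let $J$ be the normalized duality mapping, let $V(\varphi,x)=\frac12\|\varphi\|^2-\langle\varphi,x\rangle+\frac12\|x\|^2$, and let $\pi_C[\varphi]$ be the minimizer of $V(\varphi,\cdot)$ on $C$. Alber, Iusem and Solodov [1] studied the iteration

$$x^{i+1}=\pi_C[Jx^i-\alpha_iu^i],\qquad u^i\in\partial f(x^i). \tag{1.2}$$

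We have absorbed their normalization of $u^i$ into $\alpha_i$. Under a stepsize rule involving $\rho_{B^*}$, they proved that $f(x^i)-f^*\le(\sum_{j\le i}\alpha_j\|u^j\|)^{-1}$ along a subsequence, and that the Cesàro averages of the iterates are minimizing.

We ask how much faster (1.2) can be when the stepsizes are free and the problem is well conditioned. Call (1.1) *$\kappa$-sharp* if, for some $G>0$, the functional $f$ is $G$-Lipschitz and

$$f(x)-f^*\ge (G/\kappa)\,d(x)\qquad\text{for all }x\in C .$$

In a Hilbert space, suitable stepsizes then give linear convergence with a ratio depending only on $\kappa$, as shown by Polyak [15] and Goffin [6]. In a Banach space, suppose that

$$\delta_B(\varepsilon)\ge c\,\varepsilon^q,\qquad \rho_B(\tau)\le c'\tau^p,\qquad 1<p\le2\le q<\infty. \tag{1.3}$$

Then [1, Lemma 2.7(4)] gives, on each ball, constants $c_1,c_2>0$ such that

$$c_1\|x-y\|^q\le V(Jx,y)\le c_2\|x-y\|^p. \tag{1.4}$$

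The Hilbert space proof breaks down when $p<q$. We show that the gap $q-p$ is not an artifact of the proof: in the classical spaces it determines the rate.

The gap cannot be avoided by replacing $J$ either. Given a kernel $\psi$ (Definition 2.1), put $D(y,x)=\psi(y)-\psi(x)-\langle\nabla\psi(x),y-x\rangle$ and consider mirror descent [12, 3]:

$$x^{i+1}=\arg\min_{x\in C}\{\alpha_i\langle u^i,x\rangle+D(x,x^i)\},\qquad x^0\in C. \tag{1.5}$$

For $\psi=\frac12\|\cdot\|^2$ this is (1.2). Our results are as follows, where $1<r<\infty$ and $r\ne2$.

1. In $l^r$ and $L^r$ there is a single sharp unconstrained problem on which (1.2) has $d(x^i)\ge c(i+1)^{-1/|r-2|}$ for all $i$, whatever the stepsizes (Theorem 3.2). A Polyak-type rule attains this order, for the best iterate, on every sharp problem (Lemma 2.4).
2. If $B$ is infinite-dimensional with type and cotype indices $p<q$, then no kernel guarantees a better order than $N^{-1/(q-p)}$ within $N$ iterations. Here the hard problem depends on $N$. For constrained problems the bound also covers all averages of the iterates (Theorem 4.2). For unconstrained problems it holds under a mild condition on the kernel at infinity (Theorem 3.3).
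3. Some kernel gives a uniform linear rate on sharp constrained problems exactly when $B$ is isomorphic to a Hilbert space (Theorem 4.5). The method (1.2) does so exactly when (1.3) holds with $p=q=2$ (Theorem 4.6).

In all lower bounds the stepsizes $\alpha_i\ge0$ may be chosen with full knowledge of $f$ and $S$, so every adaptive rule and line search is covered. The subgradients come from an *oracle*, that is, a fixed selection $u(x)\in\partial f(x)$ which is part of the example. The results of [1] hold for every such selection.

Several earlier works are close to this one. Linear convergence in $l^r$ can be recovered by restarting with a recentered kernel. This idea goes back to Nemirovski and Nesterov [11]; see [16] and, for sharp problems with $r\le2$, Ding and Wang [4]. Our bounds show that stepsize tuning with a fixed kernel cannot replace it. Kunstner et al. [8] obtain a linear rate for a mirror version of Polyak's rule, assuming smoothness and strong convexity relative to the kernel.

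Azizian et al. [2] relate sublinear rates of Bregman methods to the growth of $D$ near a solution, and give tight one-dimensional examples. They work with bounded stepsizes and a given kernel. In the lower bound of Dragomir et al. [5], the kernel is constructed together with the objective. Here the kernel is chosen first, the steps are unrestricted, and the obstruction comes from the space.

## 2. Preliminary results

For a convex function $\chi$, write

$$\Delta_h\chi(x)=\chi(x+h)+\chi(x-h)-2\chi(x)\ge0 .$$

We call $\chi$ *uniformly convex on bounded sets* if $\inf\{\Delta_h\chi(x):\|x\|\le R,\ \|h\|=\varepsilon\}>0$ for all $R,\varepsilon>0$. The exponent conjugate to $p$ is denoted by $p'$.

**Definition 2.1.** A *kernel* is a convex function $\psi:B\to\mathbb R$ such that both $\psi$ and its conjugate $\psi^*$ are finite, Gâteaux differentiable, bounded on bounded sets, and uniformly convex on bounded sets.

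Both functions are then Lipschitz on bounded sets, $\nabla\psi^*$ is the inverse of $\nabla\psi$, and (1.5) is well defined.

**Example 2.2.** Every power greater than one of an equivalent uniformly convex and uniformly smooth norm is a kernel, as are its positive multiples. These kernels also satisfy

$$\liminf_{\|y\|\to\infty}\frac{\langle y,\nabla\psi^*(y)\rangle}{\|y\|\,\|\nabla\psi^*(y)\|}>0, \tag{2.1}$$

since the quotient equals one when computed in the equivalent norm. Condition (2.1) is used only in Theorem 3.3.

The next two lemmas adapt standard arguments.

**Lemma 2.3.** *Let $x'$ be obtained from $x$ by one step of (1.5), with stepsize $\alpha$ and subgradient $u$. For every $s\in C$,*

$$D(s,x)-D(s,x')\ge D(x',x)+\alpha\langle u,x'-s\rangle .$$

*Equality holds if $x'+\varepsilon(x'-s)\in C$ for some $\varepsilon>0$.*

**Proof.** The left side equals $D(x',x)+\langle\nabla\psi(x)-\nabla\psi(x'),x'-s\rangle$. Apply the optimality condition for (1.5) in the direction $s-x'$. For equality, apply it in the opposite direction as well. □

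**Lemma 2.4.** *Assume (1.3). Let (1.1) be $\kappa$-sharp, and let the ball of radius $R$ about $0$ contain $x^0$ and a point of $S$. Take $c_1,c_2$ from (1.4) for the ball of radius $7R$, and run (1.2) with*

$$\alpha_i=c_1\ell_i^{\,q-1}/G,\qquad \ell_i=(f(x^i)-f^*)/(2G).$$

*If $p<q$, then $\min_{i\le N}d(x^i)\le KN^{-1/(q-p)}$ for all $N\ge1$. If $p=q=2$, then $d(x^i)\le K\theta^id(x^0)$ for all $i$. The constants $K$ and $\theta<1$ depend only on $B$, $\kappa$ and $R$.*

**Proof.** Suppose $\|x^i\|\le3R$. Then $d(x^i)\le4R$ and $\ell_i\le2R$. By (1.4) and convexity of $D(\cdot,x^i)$,

$$D(x,x^i)\ge c_1\ell_i^{\,q-1}(\|x-x^i\|-\ell_i)\qquad\text{for all }x\in B.$$

For $s\in S$ we also have $\langle u^i,x^{i+1}-s\rangle\ge2G\ell_i-G\|x^{i+1}-x^i\|$. Lemma 2.3 therefore gives

$$D(s,x^{i+1})\le D(s,x^i)-c_1\ell_i^{\,q}. \tag{2.2}$$

Choose $s\in S$ with $\|s\|\le R$. Since $D(s,x^0)\le2R^2$ and $D(s,x)\ge\frac12(\|x\|-\|s\|)^2$, induction shows that $\|x^i\|\le3R$ for all $i$.

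Put $E_i=\min_{s\in S}D(s,x^i)$. We have $E_i\le c_2d(x^i)^p$ and $\ell_i\ge d(x^i)/(2\kappa)$, so (2.2) yields

$$E_i-E_{i+1}\ge c_3\,d(x^i)^q\ge c_4E_i^{q/p}.$$

If $p=q=2$, then $E_i$ decreases geometrically, and $c_3d(x^i)^2\le E_i$ gives the claim.

If $p<q$, then $E_i^{1-q/p}$ increases by at least $c_4(q/p-1)$ per step until a solution is reached. Hence $E_n\le c_5n^{-p/(q-p)}$. The claim follows from $c_3\sum_{i=n}^{2n-1}d(x^i)^q\le E_n$. □

Let $p_B$ be the supremum of the Rademacher types of $B$, and $q_B$ the infimum of its cotypes. Under our assumptions, $1<p_B\le2\le q_B<\infty$. For the infinite-dimensional spaces $l^r$, $L^r$ and $W^r_m$,

$$p_B=\min\{r,2\},\qquad q_B=\max\{r,2\},$$

and (1.3) holds with these exponents [1, Examples 2.2 and 2.4]. We say that $l^r$ is *finitely representable* in a space if that space contains $(1+\beta)$-isomorphic copies of $l^r_n$ for all $n$ and all $\beta>0$.

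We use three published results.

**Theorem 2.5.**

1. *(Maurey and Pisier [10], with the duality of type and cotype from [14].) If $B$ is infinite-dimensional, $p=p_B$ and $q=q_B$, then $l^p$ and $l^q$ are finitely representable in $B$, and $l^{p'}$ and $l^{q'}$ are finitely representable in $B^*$.*
2. *(Odell, Rosenthal and Schlumprecht [13, Second Stabilization Principle], building on work of Milman, Krivine and Lemberg.) Given $L,\beta>0$ and $k\in\mathbb N$, there is $n$ with the following property. For every $n$-dimensional normed space with a basis of constant at most $2$, and every $L$-Lipschitz real function on it, there is a block basis of length $k$ such that the function oscillates by less than $\beta$ on the unit sphere of its span.*
3. *(Kwapień [9].) A Banach space of type $2$ and cotype $2$ is isomorphic to a Hilbert space.*

By iteration, part 2 applies to any prescribed finite number of functions at once. By Lipschitz extension, they need only be Lipschitz on the unit ball.

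The next lemma lets us treat all kernels together. It finds a plane on which a given convex function behaves like $|t_1|^{r_1}+|t_2|^{r_2}$, down to any prescribed accuracy.

**Lemma 2.6.** *Let $l^{r_1}$ and $l^{r_2}$, with $1<r_j<\infty$, be finitely representable in a Banach space $X$. Let $\chi:X\to\mathbb R$ be convex, Gâteaux differentiable, and bounded and uniformly convex on bounded sets. For every $R\ge1$ there is $\Lambda\ge1$ with the following property. For every $\eta>0$ there are a point $x_0$ with $\|x_0\|\le\frac12$ and unit vectors $e_1,e_2$ such that*

$$\|t_1e_1+t_2e_2\|\ge\tfrac12\max\{|t_1|,|t_2|\}\qquad\text{for all }t_1,t_2, \tag{2.3}$$

*and, whenever $|t_1|,|t_2|\le R$ and $j\in\{1,2\}$,*

$$\Big|\langle\nabla\chi(x_0+t_1e_1+t_2e_2),e_j\rangle-\lambda_j\,\mathrm{sgn}(t_j)|t_j|^{r_j-1}\Big|\le\eta \tag{2.4}$$

*for some $\lambda_j=\lambda_j(t_1,t_2)\in[1/\Lambda,\Lambda]$.*

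**Proof.** Let $L$ be a Lipschitz constant of $\chi$ on the ball of radius $2R+5$. Put

$$m=\inf\{\Delta_h\chi(x):\|x\|\le R+2,\ \|h\|=\tfrac14\},\qquad \nu_j(t)=(4^{-r_j}+|t|^{r_j})^{1/r_j}.$$

Fix $0<\beta<\min\{1,m/2\}$. We first find unit vectors $g_j,e_j$, $j=1,2$, with two properties:

- (a) $\big|\,\|g_j/4+te_j\|-\nu_j(t)\big|\le\beta$ for $|t|\le R+1$.
- (b) If $v_j,v_j'\in\mathrm{span}\{g_j,e_j\}$ and $\|v_j\|=\|v_j'\|\le R+2$ for $j=1,2$, then $|\Phi(v_1+v_2)-\Phi(v_1'+v_2')|\le\beta$, both for $\Phi=\chi$ and for $\Phi=\|\cdot\|$.

Take almost isometric copies $X_j$ of $l^{r_j}_{n_j}$, choosing $n_1$ large and then $n_2$ much larger. Apply Theorem 2.5(2) in $X_2$ to the functions $v\mapsto\Phi(v_1+\varrho v)$. Here $v_1$ runs through a fine finite net of the ball of radius $R+2$ in $X_1$, and $\varrho$ through a fine finite net of $[0,R+2]$. This gives a normalized block basis $g_2,e_2$.

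Next apply the theorem in $X_1$ to the functions $v\mapsto\Phi(\varrho_1v+\varrho_2g_2)$, with $\varrho_1,\varrho_2$ in the net, to get $g_1,e_1$. The number of these functions and their Lipschitz constants do not depend on $n_1$ or $n_2$, so $n_1$ can indeed be chosen first.

The three numbers $\Phi(v_1+v_2)$, $\Phi(v_1+\|v_2\|g_2)$ and $\Phi(\|v_1\|g_1+\|v_2\|g_2)$ are now as close as we wish, which gives (b). Property (a) holds because disjointly supported unit vectors in $l^r_n$ are isometrically equivalent to the unit vector basis.

By (b), $\|v_1+v_2\|\ge\frac12(\|v_1+v_2\|+\|v_1-v_2\|-\beta)\ge\max_j\|v_j\|-\beta/2$. By homogeneity this proves (2.3).

Consider the convex function $F(\varrho_1,\varrho_2)=\chi(\varrho_1g_1+\varrho_2g_2)$. For $0\le\varrho_2\le R+2$, the values $F(\pm\frac14,\varrho_2)$ differ by at most $\beta$. Hence $F(\frac14,\varrho_2)-F(0,\varrho_2)\ge(m-\beta)/2\ge m/4$. The same holds in the other variable, and therefore

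$$m\le\partial_jF\le L\qquad\text{on }[\tfrac14,R+2]^2 .$$

Put $x_0=(g_1+g_2)/4$. By (a) and (b), for $|t_1|,|t_2|\le R+1$,

$$|\chi(x_0+t_1e_1+t_2e_2)-F(\nu_1(t_1),\nu_2(t_2))|\le(1+2L)\beta .$$

By convexity, the derivative in (2.4) lies between the backward and forward difference quotients with step $\sqrt\beta$. By the last inequality and the mean value theorem, each quotient is within $2(1+2L)\sqrt\beta$ of a number $k\nu_j'(t)$, where $k\in[m,L]$ and $|t-t_j|\le\sqrt\beta$.

The function $\nu_j'$ is uniformly continuous on $[-R-1,R+1]$. So, for small $\beta$, the derivative is within $\eta$ of $k\nu_j'(t_j)$ for some $k\in[m,L]$. Finally, $\nu_j'(t)=\nu_j(t)^{1-r_j}\mathrm{sgn}(t)|t|^{r_j-1}$ and $\frac14\le\nu_j(t_j)\le R+1$. This gives (2.4) with $\Lambda$ independent of $\eta$. □

## 3. Unconstrained minimization

In this section $C=B$, so (1.5) reads $\nabla\psi(x^{i+1})=\nabla\psi(x^i)-\alpha_iu^i$. Long steps are the main difficulty. We use a functional with four affine pieces, arranged so that a long step gains no more than a short one.

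Fix $s\in B$ and linearly independent $a,b\in B^*$. Put $t=\langle a,x-s\rangle$, $w=\langle b,x-s\rangle$, and

$$f(x)=\max\{t+|w|,\ 3(|w|-t)\}. \tag{3.1}$$

Then $f\ge|t|+|w|$ and $S=\{t=w=0\}$. The oracle returns $a\pm b$ in the cone $|w|\le2t$, and $3(-a\pm b)$ outside it. The sign is that of $w$, and is $+$ if $w=0$. Define

$$x(T,W)=\nabla\psi^*(\nabla\psi(s)+Ta+Wb).$$

If $x^0=x(1,0)$, then every iterate has the form $x^i=x(T_i,W_i)$.

**Lemma 3.1.** *Let $\gamma>1$, $K>0$ and $\ell\ge0$. Suppose that, whenever $T+|W|>\ell$ and $x(T,W)$ lies in the cone $|w|\le2t$,*

$$T\ge0\quad\text{and}\quad|W|\le\min\{T/3,\ KT^\gamma\}. \tag{3.2}$$

*Put $K'=2^{\gamma+1}(\gamma-1)K$ and $\mu_i=(1+K'i)^{-1/(\gamma-1)}$. If $x^0=x(1,0)$ and $\mu_N>\ell$, then $T_i+|W_i|\ge\mu_i$ for all $i\le N$ and all nonnegative stepsizes.*

**Proof.** Let $P_i=T_i+|W_i|=\max\{T_i+W_i,\ T_i-W_i\}$. We have $P_0=\mu_0$. Assume $P_i\ge\mu_i>\ell$.

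A step taken outside the cone adds $3\alpha_i(1,\mp1)$ to $(T_i,W_i)$. It decreases neither $T+W$ nor $T-W$, so $P_{i+1}\ge P_i$.

A step taken inside the cone subtracts $\alpha_i(1,\pm1)$. Whatever its length, it leaves one of $T+W$ and $T-W$ unchanged. Thus, by (3.2),

$$P_{i+1}\ge T_i-|W_i|\ge\max\{P_i/2,\ P_i-2KP_i^\gamma\}.$$

In both cases the mean value theorem gives $P_{i+1}^{1-\gamma}\le P_i^{1-\gamma}+K'$. Hence $P_{i+1}\ge\mu_{i+1}$. □

We first apply the lemma to the method of [1].

**Theorem 3.2.** *Let $B$ be $l^r$ or $L^r$, of dimension at least two, with $1<r<\infty$ and $r\ne2$. There are a Lipschitz convex functional $f$, a point $s$ with $f(x)-f(s)\ge\|x-s\|$ for all $x$, an oracle, a point $x^0$ and $c>0$ with the following property. For every sequence $\alpha_i\ge0$, the iterates of (1.2) with $C=B$ satisfy*

$$\|x^i-s\|\ge c\,(i+1)^{-1/|r-2|}\qquad\text{for all }i\ge0 .$$

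**Proof.** Take disjointly supported unit vectors $e_1,e_2$, and put $e_j^*=Je_j$ and $s=e_1$. The mapping $J$ takes the span of $e_1,e_2$ onto the span of $e_1^*,e_2^*$. For $x=\xi_1e_1+\xi_2e_2\neq0$,

$$Jx=\eta_1e_1^*+\eta_2e_2^*,\qquad \eta_j=\|x\|^{2-r}|\xi_j|^{r-1}\mathrm{sgn}\,\xi_j. \tag{3.3}$$

We verify (3.2) with $\ell=0$. Note that $t\ge0$ in the cone.

*Case $r>2$.* Take $a=e_1^*$ and $b=8e_2^*$, so that $T=\eta_1-1$ and $W=\eta_2/8$. In the cone, $\xi_1=1+t$ and $|\xi_2|\le t/4$. Since $\|x\|\ge\max\{1,|\xi_2|\}$, we have $|\eta_2|\le\min\{|\xi_2|,|\xi_2|^{r-1}\}$. Moreover,

$$\eta_1\ge\|Jx\|-|\eta_2|\ge1+t-t/4,$$

so $T\ge3|\xi_2|$. Thus (3.2) holds with $\gamma=r-1$.

*Case $r<2$.* Take $a=e_2^*$ and $b=8e_1^*$, so that $T=\eta_2$ and $W=(\eta_1-1)/8$. In the cone, $\xi_2=t$ and $|\xi_1-1|\le t/4$. Since $\|x\|\ge\max\{t,1-t/4\}\ge\frac45$, we have $T\ge\max\{t,\frac45t^{r-1}\}$.

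If $t\le4$, then $0\le\xi_1\le\eta_1\le\|x\|\le1+5t/4$. If $t>4$, then $|\eta_1-1|\le\|x\|+1\le2+5t/4$. In either case $|\eta_1-1|\le2t$, so $|W|\le t/4$. Thus (3.2) holds with $\gamma=1/(r-1)$.

Lemma 3.1 now gives $\|Jx^i-Js\|\ge c'(i+1)^{-1/(\gamma-1)}$. By (3.3), the restriction of $J$ to the plane is Hölder continuous of order $\min\{1,r-1\}$ near $s$. This gives the stated bound in both cases.

To make the minimizer unique, add $\|x-Qx\|$ to (3.1), where $Qx=\langle e_1^*,x\rangle e_1+\langle e_2^*,x\rangle e_2$. The new term vanishes on the plane. We may therefore keep the same oracle there, and the iterates do not change. The resulting functional is at least $\|x-s\|$. □

Another kernel may solve this particular problem quickly. The next theorem shows that it has hard problems of its own.

**Theorem 3.3.** *Let $B$ be infinite-dimensional with $p=p_B<q=q_B$, and let $\psi$ be a kernel satisfying (2.1). There are $\kappa,R_0,c>0$ with the following property. For every $N\ge1$ there are a $\kappa$-sharp unconstrained problem, an oracle and a point $x^0$, with $\|x^0\|\le R_0$ and $d(0)\le R_0$, such that for all nonnegative stepsizes the iterates of (1.5) satisfy*

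$$\min_{i\le N}d(x^i)\ge cN^{-1/(q-p)} .$$

**Proof.** Both $\nabla\psi$ and $\nabla\psi^*$ are bounded on bounded sets. In particular, $\|\nabla\psi^*(y)\|\to\infty$ as $\|y\|\to\infty$. Hence (2.1) gives $\vartheta\in(0,1]$ and $R\ge1$ such that

$$\langle y-y_0,\nabla\psi^*(y)-\nabla\psi^*(y_0)\rangle\ge\vartheta\|y-y_0\|\,\|\nabla\psi^*(y)-\nabla\psi^*(y_0)\|>0 \tag{3.4}$$

whenever $\|y_0\|\le\frac12$ and $\|y-y_0\|\ge R/2$.

Take $\Lambda$ from Lemma 2.6 for this $R$, with $X=B^*$, $\chi=\psi^*$, $r_1=p'$ and $r_2=q'$. Set

$$\gamma=\frac{p'-1}{q'-1}=\frac{q-1}{p-1},\qquad M=\max\{12/\vartheta,\ 2\Lambda^2,\ 6R^{\gamma-1}\},\qquad K=(3/\vartheta)^{\gamma-1}.$$

These constants do not depend on $N$. In the notation of Lemma 3.1, put $\ell=\mu_N/2$. Let $y_0,e_1,e_2\in B^*$ be given by Lemma 2.6, for a value of $\eta$ that will be taken small in terms of $\ell$.

Use (3.1) with $s=\nabla\psi^*(y_0)$, $a=e_1$ and $b=Me_2$. The norms of $s$ and of $x^0=x(1,0)$ are bounded independently of $N$. Put $\xi_j=\langle e_j,x-s\rangle$. By the dual formula for the distance to a subspace and by (2.3),

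$$\max_j|\xi_j|\le d(x)\le2(|\xi_1|+|\xi_2|)\le2f(x). \tag{3.5}$$

Since $f$ is $3(1+M)$-Lipschitz, the problem is $6(1+M)$-sharp.

We now verify (3.2). Let $x=x(T,W)$ lie in the cone, so that $M|\xi_2|\le2\xi_1$. Put $\tau=(\tau_1,\tau_2)=(T,MW)$ and $|\tau|=\max_j|\tau_j|$. There are two cases.

*Case $|\tau|>R$.* By (3.4) and (2.3), $\tau_1\xi_1+\tau_2\xi_2$ is positive and at least $\frac12\vartheta|\tau|\xi_1$. Thus $\xi_1>0$ and $T+2|\tau|/M\ge\frac12\vartheta|\tau|$. It follows that $T\ge\vartheta|\tau|/3\ge\vartheta/3$ and $|W|\le T/4$. These inequalities imply (3.2).

*Case $|\tau|\le R$.* Applying (2.4) at $\tau$ and at $0$ gives

$$\big|\xi_j-\lambda_j\,\mathrm{sgn}(\tau_j)|\tau_j|^{r_j-1}\big|\le2\eta. \tag{3.6}$$

With $T_+=\max\{T,0\}$, the cone condition yields $|\tau_2|^{q'-1}\le T_+^{p'-1}+3\Lambda\eta$. For small $\eta$ this implies

$$|\tau_2|\le T_+^\gamma+(\ell/2)^\gamma .$$

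If $T\le\ell/2$, then $|W|\le\ell/M$ and $T+|W|\le\ell$, so there is nothing to check. If $T>\ell/2$, then $|W|\le2T^\gamma/M\le\min\{T/3,T^\gamma\}$. This proves (3.2).

By Lemma 3.1, each iterate $x^i$ with $i\le N$ has $|\tau|\ge\ell$. Let $\tilde\tau=\ell\tau/|\tau|$, and let $\tilde\xi$ be the corresponding coordinates of $\nabla\psi^*(y_0+\tilde\tau_1e_1+\tilde\tau_2e_2)$. Monotonicity of $\nabla\psi^*$ along the ray, and (3.6) at $\tilde\tau$, give

$$|\xi_1|+|\xi_2|\ge\frac{\tau_1\xi_1+\tau_2\xi_2}{|\tau|}\ge\frac{\tilde\tau_1\tilde\xi_1+\tilde\tau_2\tilde\xi_2}{\ell}\ge\frac{\ell^{p'-1}}{\Lambda}-4\eta .$$

Here we used $\ell\le1$ and $p'>q'$. For small $\eta$, (3.5) gives $d(x^i)\ge\ell^{p'-1}/(4\Lambda)$. The theorem follows because $(p'-1)/(\gamma-1)=1/(q-p)$. □

## 4. Constrained minimization

Constraints let us confine the iterates to a small triangle. This removes condition (2.1), makes $\kappa$ an absolute constant, and turns any convergence guarantee into a local inequality for the kernel.

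### 4.1. The exact rate

The next lemma says that the method is slow wherever the kernel is much flatter in one direction than in another.

**Lemma 4.1.** *Let $\psi$ be a kernel. Let $\bar x,z,h\in B$ satisfy $\|h\|=\|z\|/2>0$, $\mathrm{dist}(h,\mathbb Rz)\ge\|h\|/2$ and $\|\bar x\|+3\|z\|\le1$. Suppose that*

$$\Delta_z\psi(\bar x)>(N+3)\sup_{|t|\le1}\Delta_{9h}\psi(\bar x+tz). \tag{4.1}$$

*Then there are a $7$-sharp problem with a unique solution $s$ and with $C$ a triangle in the unit ball, an oracle, and a point $x^0\in C$, such that for all nonnegative stepsizes in (1.5),*

$$\|x-s\|>\|z\|/2=\|x^0-s\|/6\qquad\text{for all }x\in\mathrm{conv}\{x^0,\dots,x^N\}.$$

**Proof.** Put $s=\bar x-2z$, $x^0=s+3z$ and

$$C=\{s+tz+wh:\ |w|\le t\le3\}.$$

We call $t$ the height of a point of $C$. A point of height $t$ is at distance at least $t\|z\|/2$ from $s$. So it suffices to show that $x^0,\dots,x^N$ have height greater than $1$.

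Choose $a\in B^*$ with $\|a\|=1$, $\langle a,z\rangle=0$ and $\langle a,h\rangle\ge\|z\|/4$. Let

$$f(x)=\|x-s\|+6|\langle a,x-s\rangle| .$$

The problem is $7$-sharp. Let the oracle return subgradients of the form $u=v\pm6a$ with $\|v\|\le1$. They satisfy

$$\langle u,z\rangle\le\|z\|\le|\langle u,h\rangle|. \tag{4.2}$$

Write $A$ for the left side of (4.1) and $\sigma$ for the supremum on its right side. Put $\varphi(t,w)=\psi(s+tz+wh)$ and $E(x)=D(s,x)$.

*Step 1: the gain in one iteration.* Fix $t\in[1,3]$ and let $g=\varphi(t,\cdot)$. For two points $x,y\in C$ of height $t$, convexity gives

$$D(y,x)\le6\,(g'(3)-g'(-3))\le g(9)+g(-9)-g(3)-g(-3)\le\sigma .$$

Suppose $x^i$ has height $t\ge1$ and $x^{i+1}$ has height less than $3$. By (4.2), one of the two points $y=s+tz\pm th$ satisfies $\langle u^i,y-s\rangle\le0$. The equality case of Lemma 2.3, followed by the minimality of $x^{i+1}$ in (1.5), gives

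$$\begin{aligned}E(x^i)-E(x^{i+1})&=D(x^{i+1},x^i)+\alpha_i\langle u^i,x^{i+1}-s\rangle\\&\le D(y,x^i)+\alpha_i\langle u^i,y-s\rangle\le\sigma .\end{aligned} \tag{4.3}$$

*Step 2: the gain required.* We show that

$$E(x)-E(y)\ge A-3\sigma \tag{4.4}$$

whenever $x\in C$ has height $3$ and $y\in C$ has height at most $1$.

Subtracting an affine function from $\psi$ changes none of $E$, $A$, $\sigma$. We may therefore assume that $\varphi\ge0$ and $\varphi(2,0)=0$. Then $A=\varphi(1,0)+\varphi(3,0)$, and $\varphi(2,w)\le2\sigma/9$ for $|w|\le2$.

Let $g=\varphi(t,\cdot)$ with $t\in\{1,3\}$. The two numbers $g(\pm9)-g(0)\mp9g'(0)$ are nonnegative and have sum at most $\sigma$. As $g(\pm9)\ge0$, we get $9|g'(0)|\le g(0)+\sigma$. Hence

$$\varphi(t,w)\ge\tfrac13\,(2\varphi(t,0)-\sigma)\qquad\text{for }t\in\{1,3\},\ |w|\le3 .$$

Along a ray $w=\omega t$ with $|\omega|\le1$, put $k(t)=\varphi(t,\omega t)$. There $E=k(0)-k(t)+tk'(t)$, which is nondecreasing in $t$. Also $k'(3)\ge k(3)-k(2)$ and $k'(1)\le k(2)-k(1)$. If $x$ and $y$ lie on the rays with slopes $\omega$ and $\omega'$, it follows that

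$$\begin{aligned}E(x)-E(y)&\ge2\varphi(3,3\omega)-3\varphi(2,2\omega)+2\varphi(1,\omega')-\varphi(2,2\omega')\\&\ge\tfrac43(A-\sigma)-\tfrac89\sigma .\end{aligned}$$

This proves (4.4).

*Step 3: counting iterations.* Let $E_*$ be the minimum of $E$ on the edge of height $3$. Suppose $x^n$ is the first iterate of height at most $1$. By (4.3), $E(x^{i+1})\ge\min\{E_*,E(x^i)-\sigma\}$ for $i<n$. Thus $E(x^n)\ge E_*-n\sigma$. By (4.4), $A\le(n+3)\sigma$, and (4.1) forces $n>N$. □

**Theorem 4.2.** *Let $B$ be infinite-dimensional with $p=p_B<q=q_B$, and let $\psi$ be any kernel. There is $c>0$ with the following property. For every $N\ge1$ there are a $7$-sharp problem with a unique solution and with $C$ in the unit ball, an oracle, and a point $x^0\in C$, such that for all nonnegative stepsizes in (1.5),*

$$d(x)\ge cN^{-1/(q-p)}\qquad\text{for all }x\in\mathrm{conv}\{x^0,\dots,x^N\}.$$

**Proof.** Let $0<\varepsilon\le\frac16$. Apply Lemma 2.6 to $\psi$ with $r_1=p$, $r_2=q$, $R=1$ and $\eta=\varepsilon^{q-1}$. Take $\bar x=x_0$, $z=\varepsilon e_1$ and $h=\varepsilon e_2/2$. The distance condition of Lemma 4.1 follows from (2.3). Integrating (2.4) gives

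$$\Delta_z\psi(\bar x)\ge\frac{2\varepsilon^p}{p\Lambda}-2\varepsilon^q,\qquad\sup_{|t|\le1}\Delta_{9h}\psi(\bar x+tz)\le\frac{2\Lambda}{q}\Big(\frac{9\varepsilon}2\Big)^q+9\varepsilon^q .$$

So (4.1) holds for $\varepsilon=2cN^{-1/(q-p)}$, if $c$ is small enough. □

In particular, the bound applies to the Cesàro averages of [1, Theorem 4.3].

To state the exact rate, define

$$\mathcal E_N(\psi)=\sup\ \inf_{\alpha_0,\dots,\alpha_{N-1}\ge0}\ \min_{i\le N}d(x^i).$$

The supremum is over all $\kappa$-sharp problems with $C$ in the unit ball, all oracles and all $x^0\in C$. Theorem 4.2 and Lemma 2.4 give the following.

**Corollary 4.3.** *Let $\kappa\ge7$, and let $B$ be an infinite-dimensional space $l^r$, $L^r$ or $W^r_m$ with $1<r<\infty$ and $r\ne2$. For every kernel $\psi$ there is $c_\psi>0$ such that $\mathcal E_N(\psi)\ge c_\psi N^{-1/|r-2|}$ for all $N\ge1$. Moreover, $\mathcal E_N(\frac12\|\cdot\|^2)=O(N^{-1/|r-2|})$.*

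### 4.2. Linear convergence

**Definition 4.4.** A kernel has the *Polyak property* if there is $N$ such that the following holds. For every $7$-sharp problem with $C$ in the unit ball, every oracle and every $x^0\in C$, some nonnegative stepsizes in (1.5) give $\min_{i\le N}d(x^i)\le d(x^0)/6$.

Any estimate $d(x^i)\le K\theta^id(x^0)$, with $K$ and $\theta<1$ uniform over these problems, implies the Polyak property. Conversely, repeated use of the property gives a uniform linear rate for the best iterate.

The next theorem covers in particular the non-Hilbertian spaces with $p_B=q_B=2$, about which Theorem 4.2 says nothing.

**Theorem 4.5.** *There is a kernel on $B$ with the Polyak property if and only if $B$ is isomorphic to a Hilbert space.*

**Proof.** If $B$ has an equivalent Hilbert norm, apply Lemma 2.4 to that norm. The change of norm alters $\kappa$ and $R$ only by fixed factors.

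Conversely, let $\psi$ have the Polyak property, and put $K=N+3$. By Lemma 4.1,

$$\Delta_z\psi(x)\le K\sup_{|t|\le1}\Delta_k\psi(x+tz) \tag{4.5}$$

whenever $\|k\|=\frac92\|z\|$, $\mathrm{dist}(k,\mathbb Rz)\ge\|k\|/2$ and $\|x\|+3\|z\|\le1$. This resembles the condition of round sections studied by Kovalev and Maldonado [7]. It compares different directions at one scale, but does not give the size of the second differences. We obtain their size by averaging along a line.

*Step 1: replacing the supremum by an integral.* Put $g(t)=\psi(x+tz)$ and $H(t)=\Delta_k\psi(x+tz)\ge0$. The function $H+2g$ is convex. So, for $|t|\le1$ and $0<\beta\le1$,

$$H(t)\le\frac1{2\beta}\int_{t-\beta}^{t+\beta}H(\tau)\,d\tau+\frac1\beta\int_0^\beta\Delta_\tau g(t)\,d\tau .$$

By convexity, $\Delta_\tau g(t)\le\beta\Delta_1g(t)\le\beta\Delta_2g(0)$ for $0\le\tau\le\beta$. To see the second inequality, subtract from $g$ its tangent at $0$. Thus (4.5) implies

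$$\Delta_z\psi(x)\le\frac K{2\beta}\int_{-2}^2\Delta_k\psi(x+tz)\,dt+K\beta\,\Delta_{2z}\psi(x). \tag{4.6}$$

*Step 2: averaging along a line.* Fix a unit vector $e$. Let $Y=\ker Je$ and

$$\Psi(x)=\int_{-1/2}^{1/2}\psi(x+te)\,dt .$$

For $y\in Y$ we have $\mathrm{dist}(y,\mathbb Re)\ge\|y\|/2$ and $\mathrm{dist}(e,\mathbb Ry)=1$. Every differentiable convex function $g$ on $\mathbb R$ satisfies

$$\int_{-b}^b\Delta_\tau g(t)\,dt=\int_0^\tau\!\!\int_0^\tau\big(g'(b+v-v')-g'(-b+v-v')\big)\,dv\,dv' .$$

Apply this to $g(t)=\psi(x+te)$, and let $L$ be a Lipschitz constant of $\psi$ on the ball of radius $2$. We obtain

$$\Delta_{\tau e}\Psi(x)\le2L\tau^2\qquad\text{for }\|x\|\le\tfrac14,\ 0\le\tau\le\tfrac14. \tag{4.7}$$

Also $g'(\frac18)-g'(-\frac18)\ge8\Delta_{e/8}\psi(x)$, and the right side is bounded below by some $m>0$ on the unit ball. Hence

$$\int_{-1/4}^{1/4}\Delta_{\tau e}\psi(x+te)\,dt\ge m\tau^2\qquad\text{for }\|x\|\le1,\ 0\le\tau\le\tfrac18. \tag{4.8}$$

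*Step 3: quadratic bounds on $Y$.* Let $\varepsilon_0=1/20$, $\|x\|\le\varepsilon_0$, $y\in Y$ and $0<\|y\|\le\varepsilon_0$. We claim that

$$c\|y\|^2\le\Delta_y\Psi(x)\le c'\|y\|^2 \tag{4.9}$$

with positive constants independent of $x$ and $y$.

For the lower bound, take $k=y$ and $z=\tau e$ with $\tau=\frac29\|y\|$. Apply (4.6) at the points $x+te$ and integrate over $|t|\le\frac14$. By (4.7) and (4.8),

$$m\tau^2\le\frac{2K}\beta\Delta_y\Psi(x)+8KL\beta\tau^2 .$$

It suffices to choose $\beta=\min\{1,m/(16KL)\}$.

For the upper bound, take $z=y$, $k=\frac92\|y\|e$ and $\beta=1/(8K)$. Apply (4.6) at $x+te$ and integrate over $|t|\le\frac12$. By (4.7),

$$\Delta_y\Psi(x)\le c''\|y\|^2+\tfrac18\Delta_{2y}\Psi(x).$$

So $Q(y)=\Delta_y\Psi(x)/\|y\|^2$ satisfies $Q(y)\le c''+\frac12Q(2y)$. The Lipschitz bound gives $Q(y)\le2L/\varepsilon_0$ when $\varepsilon_0<\|y\|\le2\varepsilon_0$. Doubling $y$ until it reaches this range yields $Q(y)\le2c''+2L/\varepsilon_0$. This proves (4.9).

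*Step 4: type and cotype.* The remaining argument is standard. Let $y_1,\dots,y_n\in Y$ with $\sum\|y_j\|\le\varepsilon_0$. Let $Z_j=\sum_{i\le j}\pm y_i$ with independent uniform signs. Then

$$\mathbb E\,\Delta_{Z_n}\Psi(0)=2\,\mathbb E\Psi(Z_n)-2\Psi(0)=\sum_{j=1}^n\mathbb E\,\Delta_{y_j}\Psi(Z_{j-1}).$$

By (4.9),

$$\frac c{c'}\sum\|y_j\|^2\le\mathbb E\|Z_n\|^2\le\frac{c'}c\sum\|y_j\|^2 .$$

By homogeneity this holds for all finite families in $Y$. By Theorem 2.5(3), $Y$ is isomorphic to a Hilbert space. Hence so is $B=Y\oplus\mathbb Re$. □

For the method (1.2) itself the criterion concerns the given norm. It is therefore meaningful in finite dimensions too.

**Theorem 4.6.** *The kernel $\psi=\frac12\|\cdot\|^2$ has the Polyak property if and only if $\delta_B(\varepsilon)\ge c\varepsilon^2$ and $\rho_B(\tau)\le c'\tau^2$ for some $c,c'>0$.*

**Proof.** Sufficiency is Lemma 2.4. For necessity, note that by homogeneity (4.5) now holds without the restriction $\|x\|+3\|z\|\le1$. Let $\|x\|=1$, $y\in\ker Jx$ and $0<\|y\|\le1$.

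First take $k=y/2$ and $z=\tau x$ with $\tau=\|y\|/9$. We have $\Delta_z\psi(x)=\tau^2$. For $\frac12\le\lambda\le2$ we have $\Delta_k\psi(\lambda x)=\lambda^2\Delta_{k/\lambda}\psi(x)\le4\Delta_y\psi(x)$. So (4.5) gives $\Delta_y\psi(x)\ge\|y\|^2/(324K)$.

Next take $z=y$ and $k=\tau x$ with $\tau=\frac92\|y\|$. For $x'=x+ty$ with $|t|\le1$, we have $\|k-\tau x'\|\le\tau\|y\|$ and $\Delta_{\tau x'}\psi(x')\le4\tau^2$. Since $\psi$ is Lipschitz on bounded sets, $\Delta_k\psi(x')$ is at most a constant times $\|y\|^2$. By (4.5), so is $\Delta_y\psi(x)$.

Now write any $v$ with $\|v\|\le\frac14$ as $v=\lambda x+y$, where $y\in\ker Jx$, $|\lambda|\le\|v\|$ and $\|y\|\le2\|v\|$. By homogeneity,

$$\Delta_v\psi(x)=\lambda^2+\sum_\pm(1\pm\lambda)^2\Big[\psi\Big(x\pm\frac y{1\pm\lambda}\Big)-\psi(x)\Big].$$

The convex function $t\mapsto\psi(x+ty)$ is minimal at $0$. So the right side lies between $\lambda^2+\frac14\Delta_{y/2}\psi(x)$ and $\lambda^2+4\Delta_{2y}\psi(x)$. After rescaling, we conclude that

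$$c_3\|v\|^2\le\Delta_v\psi(x)\le c_4\|v\|^2\qquad\text{whenever }\|v\|\le\|x\|/4 .$$

If $\|x\|=1$, then $\|x+v\|+\|x-v\|-2\le\Delta_v\psi(x)$. If $\|x+v\|=\|x-v\|=1$, then $2(1-\|x\|)\ge\Delta_v\psi(x)$. These inequalities give both estimates for small arguments. The remaining range follows from $\rho_B(\tau)\le\tau$ and the monotonicity of $\delta_B$. □

## 5. Concluding remarks

On sharp problems in $l^r$, $L^r$ and $W^r_m$, the method of [1] with Polyak-type stepsizes has the best order among all methods (1.5) with a fixed kernel. For $r\neq2$ that order is only polynomial. For large $r$, its exponent $1/(r-2)$ barely exceeds the exponent $1/r$ available with no sharpness at all [12].

The problems themselves are not hard. Under (1.3), translate the current point to the origin and rescale. Lemma 2.4 then halves the distance to $S$ in a bounded number of iterations, which is the restart mechanism of [11, 4]. The loss comes from keeping the kernel fixed.

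Three questions are left open.

1. For an arbitrary kernel on $L^r$, is there one problem that is hard for all $N$, as in Theorem 3.2?
2. Do the lower bounds persist if the method may choose the subgradient, or combine several past subgradients in one step?
3. What is the best exponent when the indices $p_B$ and $q_B$ cannot be approached by the exponents in (1.3) under renorming?
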